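\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Finite-Message Protocols for Convex Optimization with Private Fixed Point Constraints: Nonconvergence and Independence from ZFC}
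\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Two or more users seek a minimizer of a continuous convex function over the common fixed points of their private firmly nonexpansive mappings on a separable Hilbert space. The question studied is whether any decentralized method can guarantee convergence to a solution. Each user may know its own mapping completely and have unlimited computing power, but each message must be a finite string. Suppose that the dimension is at least four and that the objective is constant on a segment on which it is not minimal, as the $\ell^1$-norm is. Then every measurable protocol, randomized or not, has a solvable instance on which its probability of converging to a solution is at most $1/2$. The instance consists of one compact convex set and one half-space. For nonconstant polyhedral objectives, dimension three suffices. When measurability is dropped, the existence of a convergent deterministic protocol for the $\ell^1$-norm on $\R^4$ is independent of ZFC, provided ZFC is consistent. Finally, in dimension at least four, if some measurable protocol converges strongly to a solution on all solvable instances with a given objective, then so does Iiduka's Halpern-type incremental proximal point algorithm with suitable step sizes.

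\section{Introduction}\label{sec:1}
Many constraint sets in signal recovery and network resource allocation have no tractable metric projection but are fixed point sets of simple nonexpansive mappings \cite{iiduka,yamada}. When the constraints are spread over a network of $I$ users, one obtains the following problem on a real Hilbert space $H$:
\begin{align}\label{problem}
\text{minimize } f(x):=\sum_{i=1}^I f^{(i)}(x) \text{ subject to } x\in\bigcap_{i=1}^I\Fix\left(T^{(i)}\right).
\end{align}
The convex function $f^{(i)}$ and the firmly nonexpansive mapping $T^{(i)}$ belong to user $i$, who does not hand them over to the others.

Iiduka \cite{iiduka} proposed two incremental proximal point algorithms for problem \eqref{problem}. Under a boundedness assumption, he showed that the Krasnosel'ski\u\i-Mann-type algorithm has an optimal weak cluster point and that the Halpern-type algorithm has only optimal weak cluster points. His reason for preferring the second guarantee was that the users need to identify a solution. The complete form of this requirement is that their estimates converge to one.

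Convergence is known under additional hypotheses. The hybrid steepest descent method converges for smooth, strongly convex objectives \cite{yamada}. When the feasible set is the set of minimizers of another convex function, growth or summability conditions on that function give weak convergence \cite{attouch,bot}. Without such hypotheses, the usual conclusion is that the distance to the solution set tends to zero in finite dimensions \cite{cabot,ogura,solodov}.

One might attribute this gap to the way in which the algorithms use the mappings, since they only evaluate them. In the network model, however, user $i$ knows $T^{(i)}$ explicitly. In principle it could project onto $\Fix(T^{(i)})$, solve any local subproblem, or analyze the faces of its constraint set. A single user with such powers would simply announce a solution. The main objective of this paper is to decide whether several such users can converge to one. We therefore consider \emph{protocols}, in which local computation is unrestricted and each message is a finite string of arbitrary length. No rate of convergence is required.

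Three ideas are combined to obtain the negative results.

(I) The inputs of two users that produce a given finite conversation form a product set. This is the \emph{rectangle property} of communication complexity \cite{yao}.

(II) Suppose that two users hold real numbers $a$ and $b$. After averaging over a common shift, the probability of a measurable rectangle depends continuously on $b-a$, as in Steinhaus's theorem on difference sets. Baire's theorem then prevents the users from settling on an answer that distinguishes two dense sets of differences. This argument is related to the fact that the Vitali equivalence relation cannot be made $G_\delta$ by refining the Polish topology of the line \cite{hkl}.

(III) A convex set can have thin \emph{faces} at a dense set of angles. User 1 holds such a set, rotated by $a$, and user 2 holds a half-space that touches it at angle $b$. The location of the solution is then governed by $b-a$. Convex hulls of points arranged around a circle were used in \cite{crw} to make the limit cycles of under-relaxed projections oscillate.

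Let us compare the results with earlier negative results. The counterexamples in \cite{bolte,crw} concern particular methods. Zhang, Chen, Xu, and Zhang \cite{zhang} showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps, which does not exclude convergence. Neumann \cite{neumann} classified the computational difficulty of finding fixed points of nonexpansive mappings, in a model in which the mapping is accessed through approximations. The communication lower bounds in \cite{arjevani,tsitsiklis} count the bits or rounds needed for a given accuracy. Here the users have exact knowledge of their own data and may communicate forever, and convergence itself fails.

The first contribution is Theorem \ref{thm:main}. If $\dim H\geq4$ and $f$ is constant on a segment on which it is not minimal, then no measurable protocol converges to a solution, even weakly, with probability greater than $1/2$ on every solvable instance. The same holds in $\R^3$ for nonconstant polyhedral objectives, including the weighted $\ell^1$ objectives of \cite[Section 5]{iiduka}. Transmitting exact values of the mappings does not help (Corollary \ref{cor:exact}).

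The second contribution concerns the measurability assumption. Without it, the existence of a convergent deterministic protocol for two users minimizing the $\ell^1$-norm on $\R^4$ is independent of ZFC, if ZFC is consistent (Corollary \ref{cor:zfc}). An independence phenomenon in learning theory was found in \cite{bendavid}; we know of no earlier one for decentralized convex optimization.

The third contribution shows that the obstruction is exact. For separable $H$ of dimension at least four, the Halpern-type algorithm of \cite{iiduka}, with suitable step sizes, converges strongly for every objective for which some measurable protocol can guarantee strong convergence (Corollary \ref{cor:equiv}).

Section \ref{sec:2} defines protocols and collects known facts. Sections \ref{sec:3} and \ref{sec:4} treat measurable and nonmeasurable protocols, respectively. Section \ref{sec:5} analyzes the Halpern-type algorithm, and Section \ref{sec:6} lists the cases that remain open.

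\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H$ is a separable real Hilbert space, $I\geq2$, and $\I:=\{1,\ldots,I\}$. Weak convergence is written $x_n\rightharpoonup x$. The metric projection onto a nonempty closed convex set $C$ is $P_C$, and $\cconv Z$ is the closed convex hull of $Z$. A \emph{segment} always has two distinct endpoints.

\subsection{Nonexpansive mappings and convex functions}
A mapping $T\colon H\to H$ is \emph{firmly nonexpansive} if $\|T(x)-T(y)\|^2\leq\langle T(x)-T(y),x-y\rangle$ for all $x,y\in H$. The set $\mathcal{T}$ of these mappings carries the $\sigma$-algebra generated by the evaluations $T\mapsto T(x)$. For a continuous convex function $g$, the point $\Prox_g(x)$ is the minimizer of $g+\frac12\|\cdot-x\|^2$, and $g'(x;w)$ is the directional derivative.

\begin{prop}[\cite{bc}]\label{prop:basic}
Let $g\colon H\to\R$ be continuous and convex, and let $T\in\mathcal{T}$.
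\begin{enumerate}
\item[{\em (i)}] The function $g$ is locally Lipschitz and weakly lower semicontinuous, $\partial g(x)\neq\emptyset$, and $g'(x;w)=\max_{u\in\partial g(x)}\langle u,w\rangle$. Moreover, $\partial(g+\tilde g)=\partial g+\partial\tilde g$ for every proper lower semicontinuous convex function $\tilde g$.
\item[{\em (ii)}] $\Prox_g\in\mathcal{T}$, and $y=\Prox_g(x)$ if and only if $x-y\in\partial g(y)$.
\item[{\em (iii)}] $\Id-T\in\mathcal{T}$. If $x_n\rightharpoonup x$ and $x_n-T(x_n)\to0$, then $x\in\Fix(T)$.
\end{enumerate}
\end{prop}

\subsection{The optimization problem and protocols}
\begin{prob}\label{prob:1}
Let $f^{(i)}\colon H\to\R$ $(i\in\I)$ be continuous and convex, and let $T^{(i)}\in\mathcal{T}$ $(i\in\I)$. Find a point of the set $X^\star$ of minimizers of $f:=\sum_{i\in\I}f^{(i)}$ over $X:=\bigcap_{i\in\I}\Fix(T^{(i)})$.
\end{prob}

The functions $f^{(i)}$ are regarded as fixed. An \emph{instance} is a tuple $(T^{(i)})_{i\in\I}$ for which $X^\star\neq\emptyset$. Two conditions on the objective will be used.
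\begin{enumerate}
\item[(F1)] If $f$ is constant on a segment, then its value there is $\inf_H f$.
\item[(F2)] If $x_n\rightharpoonup x$, $\limsup_{n}f(x_n)\leq f(x)$, and $f(x)>\inf_H f$, then $x_n\to x$.
\end{enumerate}
They are analogues of strict convexity and of the Kadec--Klee property of a norm. Condition (F2) is automatic in finite dimensions. The norm of $H$ satisfies both conditions, while the $\ell^1$-norm on $\R^d$ $(d\geq2)$ violates (F1).

\begin{defn}\label{def:protocol}
A \emph{protocol} consists of a probability space $(\Omega,\mathcal{F},\PP)$ and of mappings $\mu_n$, $\xi_n$ $(n\geq1)$. A seed $\omega\in\Omega$ is shared by all users. At step $n$, the user $i\equiv n \pmod I$ broadcasts the message
\begin{align*}
m_n:=\mu_n\left(T^{(i)},\omega,m_1,\ldots,m_{n-1}\right)\in\N,
\end{align*}
and the network forms the estimate $x_n:=\xi_n(\omega,m_1,\ldots,m_n)\in H$. The protocol is \emph{measurable} if all $\mu_n$ and $\xi_n$ are jointly measurable. It is \emph{deterministic} if $\Omega$ has one point.
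\end{defn}

The mappings $\mu_n$ and $\xi_n$ need not be computable or continuous, and they may depend on all the $f^{(i)}$. Since messages are broadcast, every network topology is covered, and private random choices can be included in $\omega$. Private estimates add nothing, because a user can append to its message the index of a point, in a fixed dense sequence, that lies within $1/n$ of its estimate.

Noisy transmission of vectors in $\R^d$ is also covered, however small the noise is, provided that it has a density. This follows by rejection sampling, as in \cite{harsha}. Let $p$ be the density of the received vector with respect to the standard Gaussian measure. Let the seed contain independent standard Gaussian vectors $Y_j$ and uniform variables $U_j\in[0,1]$. The sender draws an integer $l$ with the probability that the received vector lies in $\{l-1<p\leq l\}$. It then broadcasts the first $j$ for which $Y_j$ lies in this set and $lU_j\leq p(Y_j)$. The selected vector has density $p$.

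Some restriction on messages is needed to express privacy, since one exact real number can encode a whole mapping. Exact vectors of the kinds that algorithms ordinarily send are treated in Corollary \ref{cor:exact}.

The proofs rely on three further facts.

\begin{prop}\label{prop:face}
Let $Z\subset H$ be weakly compact, and let $\psi$ be a continuous affine function with $\psi\geq0$ on $Z$. Then $(\cconv Z)\cap\{\psi\leq0\}=\cconv(Z\cap\{\psi=0\})$.
\end{prop}

\begin{proof}
The left-hand side is a weakly compact face of $\cconv Z$. Its extreme points are extreme in $\cconv Z$, so they belong to $Z$ by Milman's theorem. The Krein--Milman theorem gives the assertion; see \cite[Chapter 3]{rudin} for both theorems.
\end{proof}

\begin{prop}\label{prop:shift}
Let $U,V\subset\R^m$ be measurable, with $U$ bounded. Then the Lebesgue measure of $\{a\in U\colon a+h\in V\}$ is a continuous function of $h$.
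\end{prop}

This follows from the continuity of translations of the indicator of $U$ in $L^1(\R^m)$. A set $Y\subset\R$ is \emph{perfectly meager}, or \emph{always of first category}, if $Y\cap P$ is meager in $P$ for every perfect set $P\subset\R$.

\begin{prop}[Miller \cite{miller}]\label{prop:miller}
If ZFC is consistent, then so is ZFC together with the statement that $2^{\aleph_0}=\aleph_2$ and every perfectly meager set of reals has cardinality at most $\aleph_1$.
\end{prop}

\section{Measurable Protocols}\label{sec:3}
An instance is called \emph{elementary} if $T^{(1)}$ is the projection onto a bounded closed convex set, $T^{(2)}$ is the projection onto a half-space, and $T^{(i)}=\Id$ for $i\geq3$. Three situations are considered.
\begin{enumerate}
\item[(a)] $\dim H\geq4$, and (F1) fails.
\item[(b)] $\dim H=3$, and $f$ equals a nonconstant affine function on a nonempty open set.
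\item[(c)] (F2) fails.
\end{enumerate}
Every nonconstant polyhedral function on $\R^3$ satisfies (b).

\begin{thm}\label{thm:main}
Let any measurable protocol be given.
\begin{enumerate}
\item[{\em (i)}] In cases {\em (a)} and {\em (b)}, there is an elementary instance, with $\Fix(T^{(1)})$ compact, on which the probability that $(x_n)$ converges weakly to a point of $X^\star$ is at most $1/2$.
\item[{\em (ii)}] In cases {\em (a)} and {\em (b)}, suppose that $\dist(x_n,X^\star)\to0$ almost surely on every elementary instance. Then there is an elementary instance on which $X^\star$ is a segment and, almost surely, every point of $X^\star$ is a strong cluster point of $(x_n)$.
\item[{\em (iii)}] In case {\em (c)}, there is an elementary instance on which the probability that $(x_n)$ converges strongly to a point of $X^\star$ is at most $1/2$.
\end{enumerate}
\end{thm}

The instances come from a family that depends only on $f$. In cases (a) and (c), the private information of each of the first two users is a single angle.

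The theorem extends to methods that transmit exact vectors. In a \emph{measurable protocol with evaluations}, the user $i$ who speaks at step $n$ broadcasts both $m_n$ and the exact vector $T^{(i)}(y_n)$. Here $y_n$ is a measurable function of the seed and the earlier broadcasts. Messages and estimates may depend measurably on all vectors broadcast so far.

\begin{cor}\label{cor:exact}
Let any measurable protocol with evaluations be given.
\begin{enumerate}
\item[{\em (i)}] In each of the cases {\em (a)--(c)}, there is an instance with bounded $X$ on which the probability of convergence to a solution is at most $1/2$. Convergence means weak convergence in {\em (a)} and {\em (b)}, and strong convergence in {\em (c)}.
\item[{\em (ii)}] Suppose that $\dim H\geq5$ and {\em (F1)} fails, or that $\dim H=4$ and $f$ equals a nonconstant affine function on a nonempty open set. Then the same conclusion holds for weak convergence, with all $T^{(i)}$ metric projections. It holds even if user $i$ also broadcasts the exact minimizer of $\gamma_nf^{(i)}+\frac12\|\cdot-y_n\|^2$ over $\Fix(T^{(i)})$, where $\gamma_n\geq0$ is determined in the same way as $y_n$.
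\end{enumerate}
\end{cor}

Part (i) applies to both algorithms of \cite{iiduka} with any measurable step size rule, to averages of their iterates, and to bundle-type methods built from evaluations. Part (ii) applies to splitting methods with exact local subproblems, such as consensus ADMM.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:3.1}
User 1 will hold a set $C_a$ and user 2 a half-space $D_b$, where $a,b\in\R^m$ and $m\in\{1,2\}$. The projections onto these sets will depend continuously on the parameters. A measurable protocol therefore has the following property, which is all that the proof uses about it.
\begin{enumerate}
\item[(M)] The messages of user 1 are measurable functions of $a$, $\omega$, and the earlier messages. Those of user 2 are measurable functions of $b$, $\omega$, and the earlier messages. All other messages and the estimates are measurable functions of $\omega$ and the messages already sent.
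\end{enumerate}
For $h\in\R^m$, let $\PP_h$ denote probability when $a$ is uniform on $[0,1]^m$, $a$ is independent of $\omega$, and $b=a+h$.

\begin{lem}\label{lem:baire}
Assume {\em (M)}. Let $\Gamma\subset\R^m$ be nonempty and compact, let $\mathcal{B}$ be a countable family of Borel subsets of $H$, and let $\vartheta\in(0,1]$. Suppose that, for each $B\in\mathcal{B}$, the set
\begin{align}\label{dense}
\left\{h\in\Gamma\colon\PP_h(x_n\in B\text{ for all large }n)\geq\vartheta\right\}
\end{align}
is dense in $\Gamma$. Then, for all $h$ in a dense $G_\delta$ subset of $\Gamma$,
\begin{align*}
\PP_h(x_n\in B\text{ for infinitely many }n)\geq\vartheta\quad(B\in\mathcal{B}).
\end{align*}
\end{lem}

\begin{proof}
Fix $n$ and $B$. For $\tau\in\N^n$, let $V_\tau$ be the set of pairs $(b,\omega)$ such that, at each of its steps $k\leq n$, user 2 answers the history $(\tau_1,\ldots,\tau_{k-1})$ with $\tau_k$. Let $U_\tau$ be the set of pairs $(a,\omega)$ such that all other users do the same at their steps and $\xi_n(\omega,\tau)\in B$. These sets are measurable by (M). The event $\{x_n\in B\}$ is the disjoint union over $\tau$ of the events
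\begin{align*}
\left\{(a,\omega)\in U_\tau,\ (a+h,\omega)\in V_\tau\right\}.
\end{align*}
For fixed $\omega$, the probability of such an event is continuous in $h$ by Proposition \ref{prop:shift}. By dominated convergence, it remains continuous after integration over $\omega$. Thus $h\mapsto\PP_h(x_n\in B)$ is a countable sum of nonnegative continuous functions, and so it is lower semicontinuous.

Consequently, for each $N\geq1$, the set
\begin{align*}
O_{B,N}:=\bigcup_{n\geq N}\left\{h\in\Gamma\colon\PP_h(x_n\in B)>\vartheta-1/N\right\}
\end{align*}
is open in $\Gamma$. It contains the set \eqref{dense} by Fatou's lemma, so it is dense. By Baire's theorem, $\bigcap_{B,N}O_{B,N}$ is a dense $G_\delta$ set. Each $h$ in it satisfies $\PP_h(x_n\in B\text{ for some }n\geq N)>\vartheta-1/N$ for all $B$ and $N$. Letting $N\to\infty$ proves the lemma.
\end{proof}

Cases (a) and (c) share the following construction. Let $v\neq0$, let $e_1,e_2$ be orthonormal vectors orthogonal to $v$, and let $\eta>0$. Let $\ell$ be a continuous linear functional with $\ell(v)=1$ and $\ell(e_1)=\ell(e_2)=0$. Define
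\begin{align}\label{halfspace}
\begin{split}
&\nu(\theta):=(\cos\theta)e_1+(\sin\theta)e_2,\qquad w(\theta):=v+\eta\nu(\theta),\\
&\psi_b(x):=\eta\ell(x)-\langle\nu(b),x\rangle,\qquad D_b:=\{x\in H\colon\psi_b(x)\leq0\}.
\end{split}
\end{align}
The norm $W:=\|w(\theta)\|$ does not depend on $\theta$. Let $R_a$ rotate the plane of $e_1,e_2$ by the angle $a$ and fix its orthogonal complement pointwise. Put $L:=\ker\ell\cap\{e_1,e_2\}^\perp$.

Take a nonempty compact convex set $S\subset L$, points $p_k\in L$, numbers $t_k>0$, and distinct numbers $h_k\in[0,1]$ such that $Z:=S\cup\{p_k+t_kw(h_k)\}_k$ is weakly compact. Set $C_a:=R_a(\cconv Z)$. The function $\psi_{a+h}$ vanishes on $R_aS=S$, and
\begin{align*}
\psi_{a+h}\left(R_a(p_k+t_kw(h_k))\right)=\eta t_k\left(1-\cos(h_k-h)\right).
\end{align*}
Proposition \ref{prop:face} therefore gives, for all $a\in\R$ and $h\in[0,1]$,
\begin{align}\label{faces}
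C_a\cap D_{a+h}=
\begin{cases}
\conv\left(S\cup\{p_k+t_kw(a+h_k)\}\right)&\text{if }h=h_k,\\
S&\text{if }h\notin\{h_k\}_k.
\end{cases}
\end{align}
In the next three lemmas, $X^\star(a,h)$ is the set of minimizers of $f$ over $C_a\cap D_{a+h}$. This intersection will be nonempty and compact, so $X^\star(a,h)\neq\emptyset$.

\begin{lem}\label{lem:a}
In case {\em (a)}, there are a segment $S$, a continuous affine function $\zeta$ mapping $S$ onto $[0,1]$, and half-spaces $D_b$ $(b\in\R)$ with the following property. For every finite or infinite sequence of distinct numbers $h_k\in[0,1]$ and labels $z_k\in(0,1)$, indexed by $k\geq1$, there are compact convex sets $C_a$ of the above form such that, for all $a\in\R$,
\begin{enumerate}
\item[{\em (i)}] $|\zeta(x)-z_k|\leq1/(8k)$ for every $x\in X^\star(a,h_k)$;
\item[{\em (ii)}] $X^\star(a,h)=S$ for every $h\in[0,1]\setminus\{h_k\}_k$.
\end{enumerate}
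\end{lem}

\begin{proof}
After a translation, $f$ has a constant value $c>\inf_Hf$ on $S=[0,e]$, where $e\neq0$. Put $\zeta(x):=\langle x,e\rangle/\|e\|^2$. Choose $v$ with $f(e/2+v)<c$. Convexity gives $f\geq c$ on $\R e$, so $v\notin\R e$. Since $\dim H\geq4$, we can choose $e_1,e_2$ orthogonal to both $e$ and $v$, and $\ell$ with $\ell(e)=0$. Then $S\subset L$. By continuity, there are $\eta,\kappa>0$ such that $f(e/2+w(\theta))\leq c-\kappa$ for all $\theta$. These choices determine $D_b$.

Every subgradient of $f$ at a point $ze$ with $z\in(0,1)$ is orthogonal to $e$, and hence is a subgradient at every point of $S$. So $\partial f(ze)$ does not depend on $z\in(0,1)$. By Proposition \ref{prop:basic}(i), neither does
\begin{align*}
d(\theta):=f'(ze;w(\theta)).
\end{align*}
The function $d$ is continuous, and taking $z=1/2$ shows that $d\leq-\kappa$.

Set $p_k:=z_ke$. The difference quotients of $f$ at $p_k$ in the directions $w(\theta)$ decrease to $d(\theta)$, and Dini's theorem makes the convergence uniform in $\theta$. We can thus choose $0<t_k\leq\|e\|/(16kW)$ such that
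\begin{align}\label{upper}
f(p_k+t_kw(\theta))\leq c+t_k\left(d(\theta)+\frac{\kappa}{16k}\right)\quad(\theta\in\R).
\end{align}
The set $Z$ is compact, so $C_a$ is compact and \eqref{faces} holds. This proves (ii).

Let $x\in X^\star(a,h_k)$ and $\theta:=a+h_k$. By \eqref{faces}, $x=(1-s)y+s(p_k+t_kw(\theta))$ for some $y\in S$ and $s\in[0,1]$. Each $u\in\partial f(p_k)$ gives $f(x)\geq c+st_k\langle u,w(\theta)\rangle$, and so $f(x)\geq c+st_kd(\theta)$. Since $x$ is optimal, comparison with \eqref{upper} yields $(1-s)(-d(\theta))\leq\kappa/(16k)$. Hence $1-s\leq1/(16k)$, and
\begin{align*}
|\zeta(x)-z_k|\leq(1-s)+t_kW/\|e\|\leq1/(8k).
\end{align*}
This proves (i).
\end{proof}

In dimension three, shears take the place of rotations.

\begin{lem}\label{lem:b}
In case {\em (b)}, there are compact convex sets $C_a$ and half-spaces $D_b$ $(a,b\in\R^2)$, an affine function $\zeta$, a nonempty compact set $\Gamma\subset\R^2$ without isolated points, and a sequence $(h_k,z_k)_{k\geq1}$ that is dense in $\Gamma\times[0,1]$, such that, for all $a\in[0,1]^2$,
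\begin{enumerate}
\item[{\em (i)}] $X^\star(a,h_k)$ is a single point, at which $\zeta=z_k$;
\item[{\em (ii)}] for $h\in\Gamma\setminus\{h_k\}_k$, the set $X^\star(a,h)$ is a segment that $\zeta$ maps onto $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose affine coordinates $(s,y,z)$ in which $f$, on the box $[0,5]^3$, is a strictly increasing affine function of $s$ alone. Let $\zeta$ be the coordinate $z$. Let $\Sigma\subset[0,1]$ be the middle-thirds Cantor set, and let $\sigma_1,\sigma_2,\ldots$ be the right endpoints of the deleted intervals. Each nonempty relatively open subset of $\Sigma$ contains infinitely many of them. We can therefore choose $z_k\in[0,1]$ so that the pairs $(\sigma_k,z_k)$ are dense in $\Sigma\times[0,1]$. Define
\begin{align*}
\varphi(\sigma):=\frac{\sigma^2}{2}+\sum_{k\geq1}2^{-k}\max\{\sigma-\sigma_k,0\},\qquad
s_k:=\varphi'_-(\sigma_k),\qquad y_k:=\sigma_ks_k-\varphi(\sigma_k),
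\end{align*}
where $\varphi'_-$ is the left derivative. Then $s_k,y_k\in[0,2]$. Let $Z$ be the closure of the set of points $q_k:=(s_k,y_k,z_k)$, and put
\begin{align*}
&A_a(s,y,z):=(s,\,y+a_1s+a_2,\,z),\qquad C_a:=A_a(\conv Z),\\
&D_b:=\{(s,y,z)\colon y\leq b_1s+b_2\},\\
&\Gamma:=\{(\sigma,-\varphi(\sigma))\colon\sigma\in\Sigma\},\qquad h_k:=(\sigma_k,-\varphi(\sigma_k)).
\end{align*}
For $a\in[0,1]^2$, the set $C_a$ lies in the box and $C_a\cap D_{a+h}=A_a(C_0\cap D_h)$. Since $A_a$ preserves $s$ and $z$, it suffices to consider $a=0$.

The subgradient inequality for $\varphi$ shows that $\chi_\sigma(s,y,z):=y-\sigma s+\varphi(\sigma)$ is nonnegative on $Z$ for every $\sigma\in\R$. It follows that a point of $Z$ at which $\chi_\sigma$ vanishes satisfies $s\in\partial\varphi(\sigma)$. For $h=(\sigma,-\varphi(\sigma))$, Proposition \ref{prop:face} gives $C_0\cap D_h=\conv(Z\cap\{\chi_\sigma=0\})$.

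If $\sigma\in\Sigma\setminus\{\sigma_k\}_k$, then $\varphi$ is differentiable at $\sigma$. By the density of the pairs $(\sigma_k,z_k)$, the set $Z\cap\{\chi_\sigma=0\}$ consists of all points $(\varphi'(\sigma),\sigma\varphi'(\sigma)-\varphi(\sigma),z)$ with $z\in[0,1]$. This proves (ii).

If $\sigma=\sigma_k$, then $Z\cap\{\chi_\sigma=0\}$ contains $q_k$, and all its points satisfy $s\geq s_k$. For $\sigma_j>\sigma_k$ we have $s_j\geq s_k+2^{-k}$. For $\sigma_j<\sigma_k$ we have $s_k-s_j\geq\sigma_k-\sigma_j$, which is at least the length of the deleted interval ending at $\sigma_k$. Hence $q_k$ is the only point of $Z$ with $s=s_k$, and it is the unique solution. This proves (i).
\end{proof}

\begin{lem}\label{lem:c}
In case {\em (c)}, let $(h_k)_{k\geq1}$ enumerate the rationals in $[0,1]$. After a translation of $H$, there are $r>0$, bounded closed convex sets $C_a$, and half-spaces $D_b$ such that, for all $a\in\R$,
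\begin{enumerate}
\item[{\em (i)}] $\|x\|>r$ for every $x\in X^\star(a,h_k)$;
\item[{\em (ii)}] $X^\star(a,h)=\{0\}$ for every irrational $h\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
The space $H$ is infinite-dimensional. After a translation and passage to a subsequence, there are $r_0>0$ and $v_n\rightharpoonup0$ such that $\|v_n\|\geq3r_0$ and $\limsup_nf(v_n)\leq c:=f(0)$, where $c>\inf_Hf$. Choose $v$ with $f(v)<c$, orthonormal $e_1,e_2$ orthogonal to $v$, and $\ell:=\langle v,\cdot\rangle/\|v\|^2$. Choose $\eta,\kappa>0$ such that $f(w(\theta))\leq c-\kappa$ for all $\theta$, and fix $u\in\partial f(0)$.

Let $E:=\operatorname{span}\{v,e_1,e_2\}$. Then $L=E^\perp$ and $P_Ev_n\to0$. For $t\in(0,1/4]$,
\begin{align*}
\frac12P_Lv_n+tw(\theta)=\frac12v_n+tw(\theta)+\left(\frac12-t\right)\frac{-P_Ev_n}{1-2t}.
\end{align*}
The right-hand side is a convex combination, so
\begin{align*}
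\limsup_{n\to\infty}\ \sup_\theta f\left(\tfrac12P_Lv_n+tw(\theta)\right)\leq c-\kappa t.
\end{align*}
Set $t_k:=1/(4k)$. We can choose $n_1<n_2<\cdots$ so that $p_k:=\frac12P_Lv_{n_k}$ satisfies
\begin{align*}
\|p_k\|\geq r_0,\qquad|\langle u,p_k\rangle|\leq t_k,\qquad f(p_k+t_kw(\theta))\leq c-\kappa t_k/2\quad(\theta\in\R).
\end{align*}
With $S:=\{0\}$, the set $Z$ is weakly compact, and \eqref{faces} gives (ii).

A point of $X^\star(a,h_k)$ has the form $sq$, where $q:=p_k+t_kw(a+h_k)$ and $s\in[0,1]$. We have
\begin{align*}
c-\kappa t_k/2\geq f(q)\geq f(sq)\geq c+s\langle u,q\rangle\geq c-st_k(1+\|u\|W).
\end{align*}
Thus $s\geq\kappa/(2+2\|u\|W)$. Since $\|q\|\geq\|p_k\|\geq r_0$, assertion (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (a), take $\Gamma:=[0,1]$ and apply Lemma \ref{lem:a} to a sequence $(h_k,z_k)$ that is dense in $[0,1]^2$. In case (b), use Lemma \ref{lem:b}. Let $\mathcal{B}$ consist of the sets $B_J:=\zeta^{-1}(J)$, where $J\subset[0,1]$ is a nonempty open interval with rational endpoints. For each $J$, the points $h_k$ with $[z_k-1/(8k),z_k+1/(8k)]\subset J$ are dense in $\Gamma$. For these points, $\zeta(X^\star(a,h_k))$ lies in a compact subinterval of $J$ for every $a\in[0,1]^m$. Hence $x_n\in B_J$ for all large $n$ whenever $(x_n)$ converges weakly to a solution, and also whenever $\dist(x_n,X^\star)\to0$.

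(i) Suppose that the probability of weak convergence to a solution exceeds $1/2$ on every instance of the family. Lemma \ref{lem:baire} with $\vartheta=1/2$ gives $h\in\Gamma$ for which each $B_J$ is visited infinitely often with $\PP_h$-probability at least $1/2$. Let $\bar p$ be the $\PP_h$-probability that $(\zeta(x_n))$ converges. By Fubini's theorem, $\bar p>1/2$. Take $M$ intervals $J$ with pairwise disjoint closures. A convergent sequence visits at most one of them infinitely often. Computing the expected number of intervals visited infinitely often gives
\begin{align*}
M/2\leq\bar p+M(1-\bar p).
\end{align*}
Dividing by $M$ and letting $M\to\infty$ yields $\bar p\leq1/2$, a contradiction.

(ii) Apply Lemma \ref{lem:baire} with $\vartheta=1$. Since $\Gamma$ has no isolated points, the countable set $\{h_k\}_k$ is meager, and $h$ can be chosen outside it. By Fubini's theorem, there is $a$ such that, on the instance with parameters $(a,a+h)$, the sequence $(\zeta(x_n))$ almost surely visits every $J$ infinitely often. On this instance $\dist(x_n,X^\star)\to0$ almost surely, and $\zeta$ is a homeomorphism of the segment $X^\star$ onto $[0,1]$. Every point of $X^\star$ is therefore a strong cluster point.

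(iii) Suppose that the probability of strong convergence to a solution exceeds $1/2$ on every instance of Lemma \ref{lem:c}. Apply Lemma \ref{lem:baire} with $\Gamma=[0,1]$, $\vartheta=1/2$, and the single set $B=\{x\colon\|x\|>r\}$. It gives an irrational $h$ with $\PP_h(x_n\to0)\leq1/2$. This is impossible, since $X^\star(a,h)=\{0\}$ for all $a$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact}}
The constraint sets will be represented so that an exact evaluation can be described by a finite message. The representation uses an enumeration of half-spaces, in the spirit of \cite{neumann}.

Fix a dense sequence $(u_j,r_j)_{j\geq1}$ in $\{u\in H\colon\|u\|\leq1\}\times\R$, and set $\lambda_j:=\langle u_j,\cdot\rangle-r_j$. For a nonempty bounded closed convex set $C$, define
\begin{align*}
\mathcal{J}(C):=\left\{j\colon\sup_C\lambda_j<0\right\},\qquad
g_C:=\max\left\{0,\ \sup_{j\in\mathcal{J}(C)}2^{-j}\lambda_j\right\}.
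\end{align*}
Let $g_C^N$ be the function obtained by using only the indices in $\mathcal{J}(C)\cap\{1,\ldots,N\}$.

\begin{lem}\label{lem:finite}
The function $g_C$ is convex and Lipschitz, and it vanishes exactly on $C$. For each $y\in H$ and all sufficiently large $N$, we have $g_C^N(y)=g_C(y)$ and $\partial g_C^N(y)=\partial g_C(y)$.
\end{lem}

\begin{proof}
For $j\in\mathcal{J}(C)$, the function $\lambda_j$ is $1$-Lipschitz and $\lambda_j\leq\dist(\cdot,C)$. So $g_C$ is finite, convex, Lipschitz, and zero on $C$.

Let $y\notin C$. Strict separation, the boundedness of $C$, and density give $j\in\mathcal{J}(C)$ with $\lambda_j(y)>0$. Thus $g_C(y)>0$. Near $y$, the terms with large $j$ are bounded by $2^{-j}\dist(\cdot,C)<g_C(y)/2$. Hence $g_C^N=g_C$ near $y$ for all large $N$.

Let $y\in C$. For each $N$, the function $g_C^N$ vanishes on a neighborhood of $y$, and on that neighborhood $0\leq g_C\leq2^{-N}\|\cdot-y\|$. Since $N$ is arbitrary, both subdifferentials equal $\{0\}$.
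\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
(i) Use the families from Subsection \ref{subsec:3.1}. Let $D_b'$ be the intersection of $D_b$ with a fixed closed ball that contains all $C_a$ with $a\in[0,1]^m$. For $a\in[0,1]^m$ and $b\in[0,1]^m+\Gamma$, set
\begin{align*}
T^{(1)}:=\Prox_{g_{C_a}},\qquad T^{(2)}:=\Prox_{g_{D'_b}},\qquad T^{(i)}:=\Id\quad(i\geq3).
\end{align*}
The feasible set is still $C_a\cap D_b$.

By Lemma \ref{lem:finite} and Proposition \ref{prop:basic}(ii), for each $y$ we have $\Prox_{g_C}(y)=\Prox_{g_C^N}(y)$ for all large $N$. The conditions $j\in\mathcal{J}(C_a)$ and $j\in\mathcal{J}(D_b')$ are Borel in the parameters, so the evaluations are jointly measurable in the parameter and $y$. Instead of the exact vector, the user can broadcast the finite set $\mathcal{J}(C)\cap\{1,\ldots,N\}$ for the least $N$ that gives the correct vector. All users can recompute the vector from this set and the known point $y_n$. The resulting procedure satisfies (M) and produces the same estimates. The proof of Theorem \ref{thm:main} therefore applies.

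(ii) Choose a closed affine hyperplane $H_0$ such that the restriction of $f$ to $H_0$ satisfies (a) or (b). In the first case, let $H_0$ contain the segment on which $f$ is constant and a point with a smaller value. In the second case, let it contain a line through the open set in the direction of the gradient. Identify $H$ isometrically with $H_0\times\R$, and construct $C_a$ and $D_b'$ in $H_0$. Give users 1 and 2 the projections onto
\begin{align*}
\{(x,t)\colon t\geq g_{C_a}(x)\}\quad\text{and}\quad\{(x,t)\colon t\leq-g_{D_b'}(x)\},
\end{align*}
and give the others $\Id$. The feasible set is $(C_a\cap D_b)\times\{0\}$.

Whether $(x,t)$ belongs to the epigraph of a continuous convex function $g$, and the normal cone at that point, are determined by $t$, $g(x)$, and $\partial g(x)$. By Lemma \ref{lem:finite} and the optimality condition, each projection or local minimizer is unchanged when $g_C$ is replaced by $g_C^N$ with $N$ large. The argument in (i) now applies again.
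\end{proof}

\section{Nonmeasurable Protocols}\label{sec:4}
This section considers deterministic protocols whose message rules are completely arbitrary.

\begin{thm}\label{thm:set}
\begin{enumerate}
\item[{\em (i)}] Assume the continuum hypothesis. For every choice of the functions $f^{(i)}$ in Problem \ref{prob:1}, there is a deterministic protocol that converges strongly to a solution on every instance.
\item[{\em (ii)}] Let $\dim H\geq4$, and let {\em (F1)} fail. If a deterministic protocol converges weakly to a solution on every elementary instance, then there is a perfectly meager set of reals of cardinality $2^{\aleph_0}$.
\end{enumerate}
\end{thm}

The protocol in (i) adapts the coding used by Kunen \cite{kunen} and Rao \cite{rao} for Ulam's problem on rectangles. G\"odel's theorem on the consistency of the continuum hypothesis and Proposition \ref{prop:miller} give the following consequence.

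\begin{cor}\label{cor:zfc}
Let $H=\R^4$, $I=2$, and $f^{(1)}=f^{(2)}=\frac12\|\cdot\|_1$. If ZFC is consistent, then the statement ``some deterministic protocol converges to a solution on every instance of Problem \ref{prob:1}'' can be neither proved nor refuted in ZFC.
\end{cor}

\subsection{Proof of Theorem \ref{thm:set}}
\begin{proof}[Proof of {\em (i)}]
Since $H$ is separable, $\mathcal{T}$ has cardinality at most $2^{\aleph_0}$. Assign distinct infinite binary codes to its elements. By the continuum hypothesis, $\mathcal{T}$ has a well-ordering $\preceq$ in which every element has countably many predecessors. For each $T$, fix a finite or infinite list of all instances whose $I$ entries are $\preceq T$. Fix also one solution of each instance, and a dense sequence in $H$.

In its $n$th turn, user $i$ broadcasts the first $n$ digits of the code of $T^{(i)}$. For each of the first $n$ instances on the list of $T^{(i)}$, it also broadcasts the first $n$ digits of the $I$ codes and the index of a point within $1/n$ of the chosen solution. This is a finite message.

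Order the entries of all lists by their position in the list and then by user. After all users have had their $n$th turn, the network selects the first broadcast entry whose digits agree with the users' own digits. It takes the attached point as its estimate until the next round is complete. If there is no such entry, the estimate is $0$.

The true instance occurs on the list of a user whose mapping is $\preceq$-largest. Only finitely many entries precede its first occurrence, and each differs from it in some digit. From some round on, this first occurrence is always selected. The estimates therefore converge to its chosen solution.
\end{proof}

For (ii), fix a protocol as in the statement, together with $\zeta$ and the half-spaces $D_b$ of Lemma \ref{lem:a}. A \emph{strategy} of user 2 assigns a message to each finite history after which user 2 speaks. The set of such histories is countably infinite. The space $\mathcal{N}$ of strategies, with the product of the discrete topologies, is thus homeomorphic to the set of irrational numbers, and we identify it with that set. Let $\pi_b\in\mathcal{N}$ be the strategy that the protocol prescribes when $T^{(2)}=P_{D_b}$, and put
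\begin{align*}
Y:=\{\pi_b\colon b\in[0,1]\}.
\end{align*}

\begin{lem}\label{lem:sep}
For any disjoint countable sets $Q_0,Q_1\subset[0,1]$, there are $G_\delta$ sets $G_0,G_1\subset\R$ such that $\pi_b\in G_j$ for all $b\in Q_j$ $(j=0,1)$ and $G_0\cap G_1\cap Y=\emptyset$.
\end{lem}

\begin{proof}
Let $(h_k)$ enumerate $Q_0\cup Q_1$. Put $z_k:=1/4$ if $h_k\in Q_0$ and $z_k:=3/4$ if $h_k\in Q_1$. Give user 1 the projection onto the set $C_0$ from Lemma \ref{lem:a}, and give $\Id$ to the users $i\geq3$. Let $x_n(\pi)$ be the estimate when user 2 follows the strategy $\pi\in\mathcal{N}$. The first $n$ steps consult only finitely many values of $\pi$, so $x_n$ is locally constant on $\mathcal{N}$. Hence
\begin{align*}
G_0&:=\{\pi\in\mathcal{N}\colon\zeta(x_n(\pi))<2/5\text{ for infinitely many }n\},\\
G_1&:=\{\pi\in\mathcal{N}\colon\zeta(x_n(\pi))>3/5\text{ for infinitely many }n\}
\end{align*}
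are $G_\delta$ sets in $\mathcal{N}$, and therefore in $\R$.

For every $b\in[0,1]$ we have an elementary instance, so $(\zeta(x_n(\pi_b)))$ converges. This shows that $G_0\cap G_1\cap Y=\emptyset$. By Lemma \ref{lem:a}(i), the limit is at most $3/8$ for $b\in Q_0$ and at least $5/8$ for $b\in Q_1$. Thus $\pi_b\in G_j$ for $b\in Q_j$.
\end{proof}

\begin{proof}[Proof of {\em (ii)}]
Applying Lemma \ref{lem:sep} to two singletons shows that $b\mapsto\pi_b$ is injective. Thus $Y$ has cardinality $2^{\aleph_0}$.

Let $P\subset\R$ be perfect, and let $O$ be the interior, relative to $P$, of the closure of $Y\cap P$. The set $(Y\cap P)\setminus O$ is nowhere dense in $P$, so we may assume that $O\neq\emptyset$. Every nonempty relatively open subset of $O$ contains infinitely many points of $Y$. Choosing points along a countable base gives two disjoint countable subsets of $Y\cap O$, each dense in $O$. By Lemma \ref{lem:sep}, they are contained in $G_\delta$ sets $G_0$ and $G_1$ with $G_0\cap G_1\cap Y=\emptyset$. The set $G_0\cap G_1\cap O$ is comeager in $O$, so $Y\cap O$ is meager in $P$. Therefore $Y$ is perfectly meager.
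\end{proof}

\section{Halpern-type Incremental Proximal Point Algorithm}\label{sec:5}
This section shows that the objectives not excluded by Theorem \ref{thm:main} in dimension at least four are all handled by \cite[Algorithm 3.1]{iiduka}, which is based on Halpern's iteration \cite{halpern}.

\begin{algo}\label{algo}
\text{ }
\begin{enumerate}
\item[Step 0.] Fix $x_0\in H$ and anchors $x^{(i)}\in H$ $(i\in\I)$, and set $n:=0$.
\item[Step 1.] Starting from $x_n^{(0)}:=x_n$, the users $i=1,\ldots,I$ compute in turn
\begin{align*}
y_n^{(i)}:=\Prox_{\gamma_nf^{(i)}}\left(x_n^{(i-1)}\right),\qquad
x_n^{(i)}:=\alpha_nx^{(i)}+(1-\alpha_n)T^{(i)}\left(y_n^{(i)}\right).
\end{align*}
\item[Step 2.] Set $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and repeat Step 1.
\end{enumerate}
\end{algo}

\begin{assum}\label{assum}
The sequences $(\alpha_n)\subset(0,1)$ and $(\gamma_n)\subset(0,\infty)$ tend to $0$, and
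\begin{align*}
\sum_{n=0}^\infty\alpha_n=\infty,\qquad\frac{\alpha_n}{\gamma_n}\to0,\qquad\frac{\gamma_n^2}{\alpha_n}\to0.
\end{align*}
\end{assum}

An example is $\alpha_n=(n+2)^{-1/2}$ and $\gamma_n=(n+2)^{-1/3}$. No boundedness of the iterates or of the constraint sets is assumed.

\begin{thm}\label{thm:halpern}
Suppose that {\em (F1)}, {\em (F2)}, and Assumption \ref{assum} hold. On every instance, the sequences $(x_n^{(i)})_n$ $(i\in\I)$ of Algorithm \ref{algo} converge strongly to $P_{X^\star}(\bar x)$, where $\bar x:=I^{-1}\sum_{i\in\I}x^{(i)}$.
\end{thm}

The algorithm becomes a deterministic measurable protocol when each user replaces its output by the first point of a fixed dense sequence within distance $\alpha_n^2$, and broadcasts the index. The distance $d_n$ between the rounded and the exact iterates satisfies $d_{n+1}\leq(1-\alpha_n)d_n+I\alpha_n^2$. Since $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, it tends to $0$ \cite[Proposition 2.2]{iiduka}, as do the distances between the intermediate points. Theorems \ref{thm:main} and \ref{thm:halpern} thus give the following.

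\begin{cor}\label{cor:equiv}
Let $\dim H\geq4$, and fix step sizes satisfying Assumption \ref{assum}. The following are equivalent.
\begin{enumerate}
\item[{\em (i)}] Some measurable protocol converges strongly to a solution with probability greater than $1/2$ on every instance.
\item[{\em (ii)}] The objective satisfies {\em (F1)} and {\em (F2)}.
\item[{\em (iii)}] Algorithm \ref{algo} converges strongly to a solution on every instance.
\end{enumerate}
\end{cor}

The rounding argument also shows that the conclusion of \cite[Theorem 3.1]{iiduka} is sharp. Let $H$ be finite-dimensional, assume (a) or (b), and use the step sizes of that theorem. On elementary instances the iterates are bounded, because $T^{(1)}$ has bounded range. That theorem therefore gives $\dist(x_n,X^\star)\to0$. By Theorem \ref{thm:main}(ii), on one such instance the cluster points fill the whole solution segment.

\subsection{Proof of Theorem \ref{thm:halpern}}
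The set $X^\star$ is closed and convex. After translating $H$ and adding constants, we may assume that $P_{X^\star}(\bar x)=0$ and $f^{(i)}(0)=0$ for all $i$. Then
\begin{align}\label{vi}
\langle\bar x,w\rangle\leq0\quad(w\in X^\star).
\end{align}
Fix $u^{(i)}\in\partial f^{(i)}(0)$. If $0$ minimizes $f$ over $H$, choose them so that $\sum_iu^{(i)}=0$.

Put $\rho_n:=\|x_n\|$. Since $\Prox_{\gamma_nf^{(i)}}(\gamma_nu^{(i)})=0$ and $T^{(i)}(0)=0$, nonexpansiveness gives
\begin{align}\label{growth}
\max_{i\in\I}\max\left\{\|y_n^{(i)}\|,\|x_n^{(i)}\|\right\}\leq\rho_n+\sum_{i\in\I}\left(\gamma_n\|u^{(i)}\|+\alpha_n\|x^{(i)}\|\right)=\rho_n+o(1).
\end{align}
Define $\beta_n:=\alpha_n/(1-\alpha_n)$, $r_n^{(i)}:=y_n^{(i)}-T^{(i)}(y_n^{(i)})$, and
\begin{align*}
E_n:=\sum_{i\in\I}\left(\|x_n^{(i-1)}-y_n^{(i)}\|^2+\langle r_n^{(i)},y_n^{(i)}\rangle\right).
\end{align*}
By Proposition \ref{prop:basic}(iii), $\|r_n^{(i)}\|^2\leq\langle r_n^{(i)},y_n^{(i)}\rangle$.

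\begin{lem}\label{lem:energy}
If $\rho_{n+1}^2>(1-\alpha_n)\rho_n^2$, then
\begin{align}\label{energy}
E_n+2\gamma_n\sum_{i\in\I}f^{(i)}\left(y_n^{(i)}\right)+\alpha_n\rho_n^2\leq2\beta_n\sum_{i\in\I}\langle x^{(i)},x_n^{(i)}\rangle.
\end{align}
\end{lem}

\begin{proof}
Proposition \ref{prop:basic}(ii), the bound on $r_n^{(i)}$, and the identity $T^{(i)}(y_n^{(i)})=x_n^{(i)}+\beta_n(x_n^{(i)}-x^{(i)})$ give, respectively,
\begin{align*}
\|y_n^{(i)}\|^2&\leq\|x_n^{(i-1)}\|^2-\|x_n^{(i-1)}-y_n^{(i)}\|^2-2\gamma_nf^{(i)}(y_n^{(i)}),\\
\|T^{(i)}(y_n^{(i)})\|^2&\leq\|y_n^{(i)}\|^2-\langle r_n^{(i)},y_n^{(i)}\rangle,\\
\|x_n^{(i)}\|^2&\leq\|T^{(i)}(y_n^{(i)})\|^2-2\beta_n\|x_n^{(i)}\|^2+2\beta_n\langle x^{(i)},x_n^{(i)}\rangle.
\end{align*}
Add these inequalities over $i$, and discard the terms $-2\beta_n\|x_n^{(i)}\|^2$ with $i<I$. The result implies \eqref{energy}, because $(1+2\beta_n)\rho_{n+1}^2\geq(1+\alpha_n)\rho_n^2$.
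\end{proof}

The next proof examines the indices at which the distance to the solution fails to decrease enough, a device related to that of Maing\'e \cite{mainge}. Rescaling removes the need for boundedness.

\begin{lem}\label{lem:decrease}
For every $\varepsilon>0$, there is $N$ such that $\rho_{n+1}^2\leq(1-\alpha_n)\rho_n^2$ whenever $n\geq N$ and $\rho_n\geq\varepsilon$.
\end{lem}

\begin{proof}
Otherwise, $\rho_n\geq\varepsilon$ and \eqref{energy} hold for infinitely many $n$. All limits below are taken along these indices. By \eqref{growth}, the right-hand side of \eqref{energy} is $O(\alpha_n\rho_n)$, and $f^{(i)}(y_n^{(i)})\geq\langle u^{(i)},y_n^{(i)}\rangle\geq-O(\rho_n)$. Since $\alpha_n/\gamma_n\to0$, it follows that
\begin{align}\label{small}
E_n=O(\gamma_n\rho_n),\qquad\sum_{i\in\I}f^{(i)}(y_n^{(i)})\leq o(\rho_n).
\end{align}
Adding up the displacements within one cycle gives
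\begin{align}\label{move}
\|y_n^{(i)}-x_n\|+\|x_n^{(i)}-x_n\|=O\left(\sqrt{E_n}+\alpha_n\rho_n\right)=o(\rho_n).
\end{align}

Choose $\delta\in(0,\varepsilon)$ so that all $f^{(i)}$ are Lipschitz on the ball of radius $2\delta$ about $0$. Put $s_n:=\delta/\rho_n\in(0,1)$, $w_n:=s_nx_n$, and $w_n^{(i)}:=s_ny_n^{(i)}$. Then $\|w_n\|=\delta$, and $w_n^{(i)}-w_n\to0$ by \eqref{move}. The mapping $A^{(i)}:=\Id-T^{(i)}$ is firmly nonexpansive, hence monotone, and $A^{(i)}(0)=0$. Therefore
\begin{align*}
\|A^{(i)}(w_n^{(i)})\|^2\leq s_n\langle A^{(i)}(w_n^{(i)}),y_n^{(i)}\rangle\leq s_n\langle r_n^{(i)},y_n^{(i)}\rangle\leq s_nE_n\to0,
\end{align*}
and so $w_n-T^{(i)}(w_n)\to0$. Convexity gives $f^{(i)}(w_n^{(i)})\leq s_nf^{(i)}(y_n^{(i)})$. By \eqref{small} and the Lipschitz property, $\limsup_nf(w_n)\leq0$. Passing to a subsequence, we have $w_n\rightharpoonup w$, and Proposition \ref{prop:basic} shows that $w\in X^\star$.

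Suppose first that $f(0)>\inf_Hf$. Then (F1) gives $X^\star=\{0\}$, and (F2) gives $w_n\to0$. This contradicts $\|w_n\|=\delta$.

Suppose next that $f(0)=\inf_Hf$, so that $\sum_iu^{(i)}=0$. By \eqref{move}, there is a constant $K$ such that
\begin{align*}
\sum_{i\in\I}f^{(i)}(y_n^{(i)})\geq\sum_{i\in\I}\langle u^{(i)},y_n^{(i)}-x_n\rangle\geq-K\left(\sqrt{E_n}+\alpha_n\rho_n\right).
\end{align*}
Insert this in \eqref{energy}, use $E_n-2K\gamma_n\sqrt{E_n}\geq-K^2\gamma_n^2$, and divide by $\alpha_n\rho_n$. We obtain
\begin{align*}
\varepsilon\leq\rho_n\leq\frac{K^2\gamma_n^2}{\alpha_n\varepsilon}+2K\gamma_n+\frac{2}{1-\alpha_n}\sum_{i\in\I}\left\langle x^{(i)},\frac{x_n^{(i)}}{\rho_n}\right\rangle.
\end{align*}
By \eqref{move} and Assumption \ref{assum}, the right-hand side tends to $(2I/\delta)\langle\bar x,w\rangle$. This limit is nonpositive by \eqref{vi}, which is again a contradiction.
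\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:halpern}]
Fix $\varepsilon>0$. By \eqref{growth}, the number $N$ in Lemma \ref{lem:decrease} can be enlarged so that $\rho_{n+1}\leq2\varepsilon$ whenever $n\geq N$ and $\rho_n<\varepsilon$. Since $\sum_n\alpha_n=\infty$, the lemma gives an index $n\geq N$ with $\rho_n<\varepsilon$. By induction, all later terms are at most $2\varepsilon$. Thus $\rho_n\to0$, and \eqref{growth} gives $x_n^{(i)}\to0$ for every $i$.
\end{proof}

\section{Conclusion and future work}\label{sec:6}
Convex minimization over private fixed point sets was studied for users who know their own mappings exactly and exchange finite messages. In separable spaces of dimension at least four, a measurable protocol can guarantee strong convergence to a solution exactly when the objective satisfies (F1) and (F2), and the Halpern-type incremental algorithm then suffices. When (F1) fails in these dimensions, even weak convergence cannot be guaranteed by a measurable protocol. Without measurability, a convergent deterministic protocol for such an objective exists under the continuum hypothesis and does not exist in the model of Proposition \ref{prop:miller}.

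Several cases are not settled here. The negative results say nothing about dimensions one and two, and in dimension three they cover only objectives with a nonconstant affine piece. They are worst-case statements, based on a set with infinitely many specially placed faces, and do not assert failure for structured constraints such as those in the experiments of \cite{iiduka}. Exact real messages were treated only in the forms allowed by Corollary \ref{cor:exact}. It would be useful to know whether the impossibility persists for arbitrary real messages that depend in a Lipschitz way on the private data.

\end{document}
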